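\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Mr}{M_{\mathrm{rand}}}
\newcommand{\Mi}{M_{\mathrm{inv}}}
\newcommand{\good}{\mathbf{1}_{\mathrm{good}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\title{The Memory Cost of Importance Weights\\ in One-Pass Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An example with importance weight $h$ is meant to act like $h$ copies of
itself. Importance invariant updates achieve this when the copies are
adjacent. We ask how much memory a one-pass learner needs to achieve it
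wherever the copies lie. The learner must output a linear predictor in $d$
dimensions, of norm at most $B$, whose weighted training loss is within
$\eps$ of the best. Keeping a weighted sample takes $\tilde O(d/\eps^2)$
bits. For any fixed convex loss that is not minimized by predicting zero, we
prove that this can be improved by a power of $\eps$, for every $B$ and
uniformly in $d$, \emph{if and only if the loss is real analytic}. For hinge
loss with $B>1$ and for quantile loss, sampling is optimal up to logarithms
once $d\ge C\log(1/\eps)$. This holds even if the data arrive in random order
and only one example has a weight other than $1$. In the same dimensions we
show that one-pass SVM training with regularization $\eps\le\lambda\le1/100$
takes $\tilde\Theta(d/(\lambda\eps))$ bits. For squared loss, exponential
loss, and logistic loss with $B<\pi$, a random linear sketch brings the cost
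down to $\tilde O(d/\eps)$ bits, which is optimal up to logarithms when
$d\ge1/\eps$. The results concern memory only, and the sketch is not
computationally efficient.
\end{abstract}

\section{INTRODUCTION}

Boosting~\cite{fs}, cost-sensitive learning~\cite{zla} and active
learning~\cite{bdl} all tell a learner that some examples count more than
others. Karampatziakis and Langford~\cite{kl} proposed a principle for what
this should mean: giving an example weight $h$ should be the same as putting
it in the dataset $h$ times. They also wanted each example to be read once.
Their importance invariant updates meet both demands when the $h$ copies come
one after another, at essentially the cost of a gradient step. These updates
are part of the default optimizer of Vowpal Wabbit, and their regret has been
analyzed in~\cite{co}.

Copies in a shuffled dataset are not adjacent, and this matters. Gradient
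descent on the shuffled copies meets a heavy example early and often, and
fits the other examples around it. A learner that reads the heavy example
once may meet it after the others are gone. Can a better update make up for
this?

We show that the answer is governed by memory, and that the memory is governed
by the regularity of the loss. On the shuffled copies, gradient descent reaches
error $\eps$ with $\tilde O(d)$ bits, provided there are enough copies. The
simplest learner that obeys the principle in full keeps a weighted sample,
using $\tilde O(d/\eps^2)$ bits. Our main theorem says that, among convex
losses of a norm-bounded linear predictor, the exponent $2$ can be lowered at
every radius exactly for the real analytic ones. We exclude only losses for
which the zero predictor is always optimal. Infinite differentiability is
not enough. For the common losses we find the right exponent
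(table~\ref{tab:losses}). In particular, for hinge loss a single large
importance weight can force the learner to remember about as many bits as a
whole training set of size $1/\eps^2$ contains.

The closest earlier work is on streaming SVMs in adversarial order. Andoni
et al.~\cite{ablmw} observed that sampling $O(1/(\lambda\eps))$ examples
suffices for training. For $d=\Omega(\log(1/\eps))$ they proved that
$\tilde\Omega(d/\eps^2)$ bits are needed to \emph{evaluate} the objective at a
query point, but only $\Omega(1/\sqrt\eps)$ to \emph{minimize} it. We close
the gap for minimization in the range $\eps\le\lambda\le1/100$. The evaluation
bound rests on an idea of Li, Wang and Woodruff~\cite{lww} that we also use:
an inner product kernel on the hypercube has a large eigenspace at the middle
Fourier level. What we add is a way to read this eigenspace off an
approximate minimizer using one extra example, for any convex loss and in
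random order, and a link between its eigenvalue and analyticity. Dagan, Kur
and Shamir~\cite{dks} showed that finding a separator at margin of order
$d^{-1/2}$ takes $\Omega(d^2)$ bits in adversarial order, which corresponds to
a radius that grows with $d$. Other memory lower bounds concern unweighted
i.i.d.\ data~\cite{ssv,bbs} or oracle access~\cite{blanchard}.

On the positive side, Karnin and Liberty~\cite{kli} gave coresets of
$O(\sqrt d/\eps)$ examples for logistic loss on unit balls and for similar
analytic losses. Storing one takes $\tilde O(d^{3/2}/\eps)$ bits. We lower this
to $\tilde O(d/\eps)$, a rate known for squared loss from matrix
sketching~\cite{liberty}, and show that analyticity is also necessary.
Summaries by polynomial statistics and by random moments appear
in~\cite{hab} and~\cite{gbkt}.

Section~\ref{setting} defines the problem and states the main theorem.
Section~\ref{lower} develops a general lower bound and applies it to specific
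losses. Section~\ref{upper} gives the sketch, section~\ref{analytic} explains
why analyticity is the dividing line, and section~\ref{concl} concludes.

\section{PROBLEM SETTING}\label{setting}

A dataset is a list of pairs $(x_t,h_t)$, $t=1,\dots,T$, where $x_t\in\R^d$
has Euclidean norm at most $1$ and the weights $h_t$ are positive integers
with sum at most $N$. Fix a convex loss $\phi:\R\to\R$ and a radius $B>0$.
The learner must output $\hat w$ with $\|\hat w\|\le B$, and its error is
\[
\err=F(\hat w)-\min_{\|w\|\le B}F(w),\qquad
F(w)=\frac{\sum_t h_t\,\phi(w^\top x_t)}{\sum_t h_t}.
\]
Labels in $\{-1,1\}$ are absorbed into $x_t$. Regression losses $\phi(p-y)$
with $|y|\le1$ are covered too: our lower bounds apply with all labels equal,
and section~\ref{upper} explains the upper bounds.

If $0$ minimizes $\phi$ then $\hat w=0$ is always optimal. \emph{We assume
throughout that it does not.} After reflecting if necessary, all subgradients
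of $\phi$ near $0$ are negative. We write $\psi$ for the right derivative of
$\phi$ and $L$ for a bound on the size of all subgradients on $[-B,B]$.
Constants $c,C>0$ may depend on $\phi$ and $B$ and change from line to line.
The notation $\tilde O$ hides a factor $C\log^C(2dN/\eps)$, uniformly over all
$d$, $N$ and $\eps\in(0,1)$.

A learner with $M$ bits reads the pairs once and carries a state in
$\{0,1\}^M$ from each to the next. Its update and output rules are arbitrary
measurable maps. They may depend on $t$ and on a read-only random string, which
is not charged to memory. We consider two requirements.
\begin{itemize}
\item $\Mr$ is the least memory with which $\E[\err]\le\eps$ on every dataset,
when its pairs are presented in uniformly random order.
\item $\Mi$ is the least memory if the learner must also be \emph{fully
invariant}: the distribution of its output depends only on the total weight of
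each distinct example. Such a learner has the same error in every order.
\end{itemize}
Full invariance is the principle of~\cite{kl} with no condition on where the
copies lie. Clearly $\Mr\le\Mi$, and streaming in adversarial order lies
between the two. All our lower bounds are for $\Mr$ and all our upper bounds are
for $\Mi$.

\subsection{Two Baselines}

Suppose we expand each example into its copies and shuffle them. If the total
weight is at least $C/\eps^2$, one pass of averaged online gradient descent has
expected error at most $\eps$~\cite{shamir} and uses $\tilde O(d)$ bits. A
learner that sees each weighted example once cannot perform this shuffle. Our
lower bound proofs are unchanged if all weights are multiplied by a common
integer, so they apply to datasets on which this baseline succeeds.

Alternatively, we can keep $s$ slots and let example $t$ overwrite each slot
independently with probability $h_t/(h_1+\dots+h_t)$. The slots end up as
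independent draws from the weighted data, so minimizing the loss on them is
fully invariant. Taking $s=C/\eps^2$ gives $\Mi=\tilde O(d/\eps^2)$.

\subsection{When Sampling Can Be Beaten}

\begin{thm}\label{main}
Let $\phi$ be convex and not minimized at $0$, and let $B>0$.
\begin{enumerate}
\item[(a)] If $\phi$ is real analytic on a neighborhood of $[-B,B]$, then
$\Mi=\tilde O(d/\eps^{2-c})$ for some $c>0$.
\item[(b)] If $\Mr=\tilde O(d/\eps^{2-c})$ for some $c>0$, then $\phi$ is real
analytic on $(-B,B)$.
\end{enumerate}
Hence, for either quantity, such a bound holds at every radius if and only if
$\phi$ is real analytic on $\R$.
\end{thm}

The next three sections supply the ingredients, and the appendix assembles
them. The same ingredients give the sharper results of table~\ref{tab:losses}.

\begin{table}[t]
\caption{Bounds on both $\Mr$ and $\Mi$, up to logarithmic factors, for small
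$\eps$ and $N\ge1/\eps^2$.}\label{tab:losses}
\centering
\begin{tabular}{|l|l|l|}
\hline
Loss & Bits of memory & Dimension\\
\hline\hline
Hinge ($B>1$), quantile & $d/\eps^2$ & $d\ge C\log(1/\eps)$\\
\hline
Hinge $+\frac\lambda2\|w\|^2$, $\eps\le\lambda\le1/100$ & $d/(\lambda\eps)$ & $d\ge C\log(1/\eps)$\\
\hline
Squared, exponential, logistic ($B<\pi$) & $d/\eps$ & $d\ge1/\eps$\\
\hline
Logistic ($B\ge1000$) & between $d/\eps^{2-500/B}$ and $d/\eps^{2-1/B}$ & $d\ge1/\eps^2$\\
\hline
\end{tabular}
\end{table}

\section{A FRAMEWORK FOR DERIVING LOWER BOUNDS}\label{lower}

Our datasets have $k$ light examples of weight $1$ and one heavy example. Each
light example carries a random vector, its \emph{payload}. The heavy example
names an index $g$. We arrange that every good predictor then correlates with
the $g$-th payload, so a learner that does not yet know $g$ must remember them
all.

A \emph{gate system} with slack $\sigma\in(0,1/2)$ consists of vectors
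$a_1,\dots,a_k,b_1,\dots,b_k\in\R^n$, an orthogonal projection $\Pi$ of $\R^k$
with rank $K\ge1$ and constant diagonal, and a number $\kappa$. We require
$\|a_g\|\le(1-\sigma)B$, $\|b_z\|\le1-\sigma$ and, writing
$p_{gz}=a_g^\top b_z$,
\begin{equation}\label{eq:eigen}
\frac1k\sum_{z}\psi(p_{gz})f_z=\kappa f_g
\qquad\text{for all $g$ and all $f$ in the range of $\Pi$.}
\end{equation}

Let $D=d-n\ge2\ln(48k)$. The payloads $v_1,\dots,v_k\in\R^D$ are the rows of
$V=\sqrt{k/(KD)}\,\Pi\Gamma$, where $\Gamma$ is a $k\times D$ standard Gaussian
matrix. Each $v_z$ is $N(0,I/D)$, and \eqref{eq:eigen} holds with $v$ in place of
$f$. Call $V$ \emph{good} if all $\|v_z\|\le2$. This fails with probability at
most $ke^{-D/2}\le1/48$. We will use
\begin{equation}\label{eq:moments}
\E\big[\good\|v_g\|^2\big]\ge\frac34,\qquad
\frac1{k^2}\sum_{g,z}\E(v_g^\top v_z)^2\le\frac1K+\frac2D .
\end{equation}
The first bound follows from Cauchy--Schwarz and $\E\|v_g\|^4\le3$. For the
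second, $v_g^\top v_z$ has mean $k\Pi_{gz}/K$ and variance at most $2/D$, and
$\sum_{g,z}\Pi_{gz}^2=K$.

We start by showing that recalling payloads takes memory.

\begin{lem}\label{recall}
Suppose light example $z$ is a function of $v_z$ and the heavy example is a
function of $g$. Let $\mathcal E$ be the event that the heavy example is among
the last $q$ in the random order. If a learner with $M$ bits outputs a vector
$y_g\in\R^D$ of norm at most $1$ whenever $V$ is good, then
\[
\frac1k\sum_g\E\big[\good\,v_g^\top y_g\mid\mathcal E\big]
\le\sqrt{\frac{q-1}{K}}+\sqrt{\frac{2(M+1)}{KD}} .
\]
\end{lem}
\begin{proof}
Fix the random string and an order in $\mathcal E$, the same for every $g$. Let
$Y$ be the matrix with rows $\good\,y_g$, so $\|Y\|_F\le\sqrt k$. The matrix
$Z=\Pi\Gamma$ is a standard Gaussian in a space of dimension $KD$. Write
$Z=Z_1+Z_2$, where $Z_1$ is its projection on the subspace, of dimension at most
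$(q-1)D$, that determines the $q-1$ late payloads. The two parts are independent,
and $\E\ip{Z_1}{Y}\le\sqrt{k(q-1)D}$.

The state before the last $q$ examples does not depend on $g$. So, given $Z_1$,
the matrix $Y$ is one of at most $2^M+1$ fixed matrices: one for each state, or
zero. The bound on the expected maximum of Gaussians gives
$\E\ip{Z_2}{Y}\le\sqrt{2k(M+1)}$. Add the two bounds and multiply by
$k^{-1}\sqrt{k/(KD)}$.
\end{proof}

We now build the data. Pick $0<\beta\le\sigma^2B/4$ and put
$\delta=2\beta/(\sigma B)$. The light examples are
\[
x_z=(b_z,\delta v_z),
\]
and they have norm at most $1$ when $V$ is good. At the point $(a_g,0)$ their
average loss has subgradient $(\gamma_g,\delta\kappa v_g)$, where
$\gamma_g=\frac1k\sum_z\psi(p_{gz})b_z$ and $\|\gamma_g\|\le L$.

The only job of the heavy example is to cancel $\gamma_g$. Choose
$\theta_0\in(0,1/L]$ and a positive integer $H$, depending only on $\phi$ and
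$B$, so that every subgradient of $\phi$ on $[-\theta_0LB,\theta_0LB]$ is at most
$-1/(H\theta_0)$. The map
$\theta\mapsto H\theta\,\partial\phi(\theta a_g^\top\gamma_g)$ is interval valued
and upper semicontinuous. It equals $0$ at $0$ and is at most $-1$ at $\theta_0$,
so it contains $-1$ at some $\theta_g\in[0,\theta_0]$. The heavy example is
$(\theta_g\gamma_g,0)$, with weight $Hk$. The resulting objective $F_g$ satisfies
\begin{equation}\label{eq:subgrad}
\tfrac1{1+H}\,(0,\delta\kappa v_g)\in\partial F_g(a_g,0).
\end{equation}

Finally we measure the effect of curvature. Let
$R(p,\xi)=\phi(p+\xi)-\phi(p)-\psi(p)\xi\ge0$ and
\[
\rho=\frac1{k^2}\sum_{g,z}\E\Big[\good\max_{\pm}R\big(p_{gz},\pm\beta v_g^\top v_z\big)\Big].
\]

\begin{thm}\label{frame}
Let $c_0=\sigma^2/(4096(1+H))$. Suppose $D\ge2\ln(48k)$, $N\ge(1+H)k$, and
\begin{equation}\label{eq:cond}
\rho\le|\kappa|\beta/4,\qquad \eps\le c_0|\kappa|\beta K/k .
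\end{equation}
Then $\Mr+1\ge\sigma^2KD/128$.
\end{thm}
\begin{proof}
Let $V$ be good and let $\hat u$ be the last $D$ coordinates of the output. Put
$y_g=-\sign(\kappa)\hat u/B$. By \eqref{eq:subgrad} and convexity,
\[
(1+H)\big(F_g(\hat w)-F_g(a_g,0)\big)\ge\delta\kappa\,v_g^\top\hat u
=-\frac2\sigma|\kappa|\beta\,v_g^\top y_g .
\]
The point $w_g=(a_g,-\sign(\kappa)\frac{\sigma B}2v_g)$ has norm at most $B$.
Moving from $(a_g,0)$ to $w_g$ shifts the prediction on $x_z$ by
$-\sign(\kappa)\beta v_g^\top v_z$ and leaves the heavy example alone. By
\eqref{eq:eigen},
\[
(1+H)\big(F_g(w_g)-F_g(a_g,0)\big)\le-|\kappa|\beta\|v_g\|^2
+\frac1k\sum_z\max_\pm R(p_{gz},\pm\beta v_g^\top v_z).
\]
The difference of the two left sides is at most $(1+H)\err$.

Take $q=\lceil\sigma^2K/256\rceil$, so that
$\Pr(\mathcal E)=q/(k+1)\ge\sigma^2K/(512k)$. The error is nonnegative, so for
every $g$ and every good $V$,
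\[
(1+H)\,\E[\err\mid\mathcal E]\le(1+H)\eps/\Pr(\mathcal E)\le|\kappa|\beta/8 .
\]
Now multiply by $\good$, average over $g$ and $V$, and divide by $|\kappa|\beta$.
Lemma~\ref{recall}, \eqref{eq:moments} and \eqref{eq:cond} give
\[
\frac18\ \ge\ \frac34-\frac14-\frac2\sigma\left(\frac\sigma{16}+\sqrt{\frac{2(M+1)}{KD}}\right),
\]
which rearranges to the claim.
\end{proof}

\subsection{Gates on the Hypercube}\label{cube}

We want $K$ close to $k$ and $|\kappa|$ close to $k^{-1/2}$. Following~\cite{lww},
we use the middle level of the hypercube. Let $j\ge1$, let $g,z$ range over
$\{-1,1\}^{4j}$, and let $\Pi$ project on the span of the parities of exactly $2j$
coordinates. Its diagonal is constant, and
\[
k=16^j,\qquad K=\binom{4j}{2j}\ge\frac{k}{3\sqrt j}.
\]
For a base point $|p|\le(1-2\sigma)^2B$ and a step $0<\tau\le\sigma^2B/j$, put
\[
a_g=\Big(\frac p{1-2\sigma},\ \frac{\tau\sqrt{j}}{2\sigma}\,g\Big),\qquad
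b_z=\Big(1-2\sigma,\ \frac{\sigma}{2\sqrt j}\,z\Big).
\]
The norm bounds hold by the triangle inequality, $n=4j+1$, and
$p_{gz}=p+\tau g^\top z/4$.

Substituting $z_i\to g_iz_i$ shows that \eqref{eq:eigen} holds with
$\kappa=\E_z[z_1\cdots z_{2j}\,\psi(p+\frac\tau4\sum_iz_i)]$. Let $T_a$ denote
translation by $a$. Averaging over the pair $(z_i,z_{2j+i})$ applies
$\frac14(T_{\tau/2}-T_{-\tau/2})$ to $\psi$. There are $2j$ pairs, so
\begin{equation}\label{eq:kappa}
|\kappa|=k^{-1/2}\,\big|S_\tau^j\psi(p)\big|,\qquad
S_\tau=\tfrac14(2-T_\tau-T_{-\tau}).
\end{equation}
Thus $\kappa$ is a finite difference of $\psi$ of high order.

\subsection{Hinge Loss and Quantile Loss}\label{hinge}

At a kink these differences hardly decay.

\begin{thm}\label{kink}
Suppose that near some $p_0\in(-B,B)$ the loss consists of two affine pieces with
different slopes that meet at $p_0$. If $\eps\le c$, $d\ge C\log(1/\eps)$ and
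$N\ge1/\eps^2$, then
\[
\Mr\ge\frac{c\,d}{\eps^2\log^{9/2}(1/\eps)} .
\]
\end{thm}
\begin{proof}
Choose $\sigma$ and $0<r\le\sigma^2B$ so that $|p_0|+r\le(1-2\sigma)^2B$ and each
piece has length at least $2r$. Use the hypercube with $\tau=r/j$,
$p=p_0+\tau/4$ and $\beta=\tau/16$. Since $g^\top z$ is even, every $p_{gz}$ is at
distance at least $\tau/4$ from $p_0$. For good $V$ the shifts
$\beta v_g^\top v_z$ have size at most $\tau/4$, so $\rho=0$.

The coefficients of $S_\tau^j$ are symmetric and sum to zero, and the central one
is $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$. If $J$ is the jump of $\psi$ at $p_0$, it
follows that $S^j_\tau\psi(p)=\frac J2\,4^{-j}\binom{2j}j$. So \eqref{eq:cond}
holds whenever $\eps\le c\,4^{-j}j^{-2}$. Take the largest such $j$. Then
$j=\Theta(\log(1/\eps))$ and $k=\Theta(\eps^{-2}j^{-4})$. The assumptions give
$N\ge(1+H)k$ and $D\ge\max(d/2,2\ln(48k))$, and Theorem~\ref{frame} applies.
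\end{proof}

For hinge loss $p_0=1$. For quantile loss we give every example the same label
$p_0\in(0,\min(1,B))$. In both cases sampling matches the bound.

\subsection{Regularization}

The construction also works when a penalty replaces the norm constraint.

\begin{thm}\label{svm}
Let $\phi(p)=\max(0,1-p)$, and measure error by the objective
$F(w)+\frac\lambda2\|w\|^2$ on all of $\R^d$. If $\eps\le c$,
$\eps\le\lambda\le1/100$, $d\ge C\log(1/\eps)$ and $N\ge1/\eps^2$, then
\[
\frac{c\,d}{\lambda\eps\log^6(1/\eps)}\le\Mr\le\Mi=\tilde O\Big(\frac d{\lambda\eps}\Big).
\]
\end{thm}
See appendix~\ref{app:svm} for the proof.

\subsection{Smooth Losses}

Simpler gates show that any curvature has a cost.

\begin{thm}\label{smooth}
Suppose that on $[-B,B]$ the loss has a Lipschitz derivative and is not affine.
If $\eps\le c$, $d\ge C$ and $N\ge1/\eps^2$, then $\Mr\ge c\,d\min(d,1/\eps)$.
\end{thm}
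\begin{proof}
Pick $p\in(-B,B)$ with $\psi(p)\ne\psi(0)$, and $\sigma$ with
$|p|\le(1-\sigma)^2B$. Let $n=k$, $a_g=pe_g/(1-\sigma)$ and $b_z=(1-\sigma)e_z$,
and let $\Pi$ project on the vectors with sum zero. Then $K=k-1$ and
$\kappa=(\psi(p)-\psi(0))/k$. For $2\le k\le d/2$, \eqref{eq:moments} gives
$\rho\le C\beta^2/k$. So a small constant $\beta$ satisfies \eqref{eq:cond} whenever
$k\le c/\eps$. Apply Theorem~\ref{frame} with $k=\lfloor\min(d/2,c/\eps)\rfloor$.
\end{proof}

\section{A FULLY INVARIANT UPDATE}\label{upper}

An update that adds $h$ times a fixed function of $x$ to the state is fully
invariant. We treat a polynomial part of the loss this way and sample the rest.

\begin{thm}\label{sketch}
Write $\phi=P+Q$ on $[-B,B]$, where $P(p)=\sum_{i\ge1}\alpha_ip^i$ is a
polynomial and $Q$ is $L_0$-Lipschitz. Let $A=\sum_ii^2|\alpha_i|B^i$. Then
\[
\Mi\le C\,d\left(1+\frac A\eps+\frac{L_0^2B^2}{\eps^2}\right)\log\frac{2dN(1+A)}\eps ,
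\]
where $C$ does not depend on the choice of $P$.
\end{thm}

Define the feature maps
\[
\Phi(x)=\big(\sqrt{|\alpha_i|B^i}\,x^{\otimes i}\big)_i,\qquad
\Psi(w)=\big(\sign(\alpha_i)\sqrt{|\alpha_i|B^i}\,(w/B)^{\otimes i}\big)_i ,
\]
so that $P(w^\top x)=\ip{\Phi(x)}{\Psi(w)}$. The polynomial part of $F$ is
$\ip\mu{\Psi(w)}$, where $\mu$ is the weighted mean of the $\Phi(x_t)$. This mean
lies in the convex hull $\mathcal K$ of $\{\Phi(x):\|x\|\le1\}$.
Algorithm~\ref{alg} measures it with independent standard Gaussian vectors
$Z_1,\dots,Z_{2m}$ taken from the random string. The bracket $[\cdot]$ clips to
$[-\Lambda,\Lambda]$ and rounds to a multiple of $\eta$.

\begin{algorithm}
\caption{Fully Invariant Learning}\label{alg}
$y_1,\dots,y_{2m}\leftarrow0$;\quad $W\leftarrow0$\\
\textbf{for} $t=1$ to $T$ \textbf{do}\\
\mbox{\quad}$W\leftarrow W+h_t$;\quad $y_i\leftarrow y_i+h_t[\ip{Z_i}{\Phi(x_t)}]$ for all $i$\\
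\mbox{\quad}overwrite each of $s$ slots with a rounded $x_t$, independently with probability $h_t/W$\\
\textbf{done}\\
$\mu_1\leftarrow$ the shortest point of $\mathcal K$ with $|y_i/W-\ip{Z_i}{\mu_1}|\le\eta$ for all $i\le m$ (or $0$ if none)\\
$\mu_2\leftarrow\mu_1+\frac1m\sum_{i>m}(y_i/W-\ip{Z_i}{\mu_1})Z_i$\\
\textbf{output} a minimizer over $\|w\|\le B$ of
$\hat F(w)=\ip{\mu_2}{\Psi(w)}+\frac1s\sum_{x\text{ in slots}}Q(w^\top x)$
\end{algorithm}

The first $m$ counters locate $\mu$ to Euclidean distance of order
$\sqrt{Ad/m}$. The others estimate what is left, with noise proportional to its
length, and this gains a second factor $\sqrt{Ad/m}$. The error is therefore of
order $Ad/m$. Two-stage schemes of this kind are known from randomized function
approximation~\cite{mathe,heinrich}. Appendix~\ref{app:sketch} has the proof.

If the Taylor series of $\phi$ at $0$ converges to $\phi$ beyond radius $B$, we
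can take $P$ to be a long partial sum without its constant term. Then $A\le C$
and $L_0\le\eps$. Together with Theorem~\ref{smooth} this gives the third row of
table~\ref{tab:losses}.

\begin{cor}
For squared and exponential loss with any $B$, and for logistic loss with $B<\pi$,
we have $\Mi=\tilde O(d/\eps)$. If also $\eps\le c$, $d\ge1/\eps$ and
$N\ge1/\eps^2$, then $\Mr\ge c\,d/\eps$.
\end{cor}

The proof shows that $\hat F$ is uniformly close to $F$. For regression we can
therefore append $y$ to $x$ and $-1$ to $w$, which replaces the radius by
$\sqrt{2(B^2+1)}$, and minimize $\hat F$ over the original predictors.

\section{ANALYTIC LOSSES}\label{analytic}

Polynomials approximate an analytic loss at a geometric rate, so
Theorem~\ref{sketch} gives part (a) of Theorem~\ref{main}. In the other direction,
a learner that beats sampling by a power of $\eps$ must make \eqref{eq:cond} fail
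for the hypercube gates at every base point. By \eqref{eq:kappa}, the differences
$S_\tau^j\psi$ must then decay exponentially in $j$, on average over $p$. Decay at
any exponential rate turns out to be enough.

\begin{lem}\label{diff}
Let $\psi:\R\to\R$ be bounded and measurable, let $r>0$, and let
$I=[p_0-2r,p_0+2r]$. Suppose that for some $c,C>0$,
\[
\int_I|S_\tau^j\psi|\le Ce^{-cj}\qquad\text{for all $j\ge1$ and $0<\tau\le r/j$.}
\]
Then $\psi$ agrees almost everywhere near $p_0$ with a real analytic function.
\end{lem}

The proof, in appendix~\ref{app:diff}, bounds the Fourier transform of $\psi$
after a cutoff.

The saving for an analytic loss can be small. Over a wide range of predictions the
logistic loss looks like a hinge, and its exponent moves from $1$ toward $2$.

\begin{thm}\label{logistic}
For logistic loss with $B\ge1000$, we have $\Mi=\tilde O(d/\eps^{2-1/B})$. If also
$\eps\le c$ and $d,N\ge1/\eps^2$, then $\Mr\ge d/\eps^{2-500/B}$.
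\end{thm}
See appendix~\ref{app:logistic} for the proof.

\section{CONCLUSIONS}\label{concl}

Treating a weight as a number of adjacent copies costs no extra memory. Treating
it as a number of copies anywhere in the data costs a factor polynomial in
$1/\eps$ for every loss in table~\ref{tab:losses}. For hinge and quantile loss no
one-pass update improves on a weighted sample by more than logarithms. A
polynomial improvement at every radius, uniformly in the dimension, is available
exactly for analytic losses.

Our lower bounds are for one pass and for learners that output a weight vector.
We have not determined the exact exponent for every analytic loss, or the memory
needed in a fixed small dimension. We also do not know whether the rate
$\tilde O(d/\eps)$ for logistic loss can be reached in polynomial time.

\appendix
\section*{APPENDIX}

\section{PROOF OF MAIN THEOREM}\label{app:main}

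\begin{proof}[Part (a)]
The function $u\mapsto\psi(Bu)$ is analytic and bounded in some ellipse with foci
$\pm1$ whose semiaxes sum to $\varrho>1$. By Bernstein's theorem
\cite[Ch.~8]{trefethen}, its $i$-th Chebyshev coefficient is at most
$C\varrho^{-i}$ in size. Let $P(0)=0$ and let $P'(Bu)$ be the Chebyshev series
truncated at degree $l$. Then $L_0\le C\varrho^{-l}$. The absolute values of the
coefficients of the $i$-th Chebyshev polynomial sum to at most $(1+\sqrt2)^i$, so
$A\le C3^l$. With $l=\lfloor\frac12\log_3(1/\eps)\rfloor$, Theorem~\ref{sketch}
gives
\begin{equation}\label{eq:bern}
\Mi=\tilde O\big(d/\eps^{3/2}+d/\eps^{2-\log_3\varrho}\big).
\end{equation}
Both exponents are below $2$.
\end{proof}

\begin{proof}[Part (b)]
Suppose $\Mr=\tilde O(d/\eps^{2-a})$, where we may take $0<a\le1$. Fix
$p_0\in(-B,B)$; constants may now depend on $p_0$ and $a$. Choose $\sigma$ and
$0<r\le\sigma^2B$ so that $|p|\le(1-2\sigma)^2B$ on $I=[p_0-2r,p_0+2r]$.

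For $p\in I$ and $0<\tau\le r/j$, use the gates of section~\ref{cube} with
\[
D=k,\qquad N=(1+H)k,\qquad \beta=\sigma^2B/4,\qquad \eps=k^{-1/2-a/4}.
\]
By assumption $\Mr\le Cj^Ck^{2-a^2/4}$, whereas $KD\ge k^2/(3\sqrt j)$. So for all
large $j$ the conclusion of Theorem~\ref{frame} is false, and one of the two
conditions in \eqref{eq:cond} fails at each $p$. Writing $\kappa(p)$ and $\rho(p)$
for the values at base point $p$,
\begin{equation}\label{eq:fail}
|\kappa(p)|\le4\rho(p)/\beta+C\sqrt j\,\eps .
\end{equation}

The first term is small on average. Since $\psi$ is monotone,
$R(u,\xi)\le|\xi|\,|\psi(u+\xi)-\psi(u)|$. If an interval and its shift by $\xi$
both lie in $[-B,B]$, the integral of $|\psi(u+\xi)-\psi(u)|$ over it telescopes to
at most $2L|\xi|$. For good $V$ this applies to $u=p+\tau g^\top z/4$ with
$p\in I$ and $\xi=\pm\beta v_g^\top v_z$, because $u$ and $u+\xi$ are predictions
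of vectors of norm at most $B$. The law of $V$ does not depend on $p$. Summing over
both signs and using \eqref{eq:moments},
\[
\int_I\rho(p)\,dp\le4L\beta^2\Big(\frac1K+\frac2D\Big)\le\frac{C\sqrt j}k .
\]
Integrate \eqref{eq:fail} and use \eqref{eq:kappa} to get
\[
\int_I|S_\tau^j\psi|\le C\sqrt j\,\big(k^{-1/2}+k^{-a/4}\big)\le Ce^{-cj}.
\]
This also holds for the finitely many small $j$, since $|S^j_\tau\psi|\le L$ on $I$.
Only values of $\psi$ in $[-B,B]$ are involved, so we may set it to zero elsewhere
and apply Lemma~\ref{diff}. As $\phi$ is an integral of $\psi$, it is analytic near
$p_0$.
\end{proof}

\section{PROOF OF THE ANALYTICITY CRITERION}\label{app:diff}

\begin{proof}[Proof of Lemma~\ref{diff}]
We use the usual cutoffs for testing analyticity \cite[\S8.4]{hormander}. Fix an
integer $n\ge2$; no constant below depends on it. Let $\chi$ be the indicator of
$[p_0-3r/4,p_0+3r/4]$ convolved with $2n$ centered uniform densities of width
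$r/(4n)$. Then $0\le\chi\le1$, $\chi=1$ within $r/2$ of $p_0$, $\chi=0$ beyond
distance $r$, and
\[
\|\chi^{(2n)}\|_1\le2r\,(8n/r)^{2n}.
\]
Take a frequency $|\omega|\ge\pi n/r$. Set $\tau=\pi/|\omega|$,
$j=\lfloor r/\tau\rfloor\ge n$ and $f(p)=\chi(p)e^{\mathrm i\omega p}$.

Write $S=S_\tau$ and $U=1-S=\frac14(2+T_\tau+T_{-\tau})$. Both are symmetric
convolutions whose coefficients have absolute sum $1$. The Chaundy--Bullard
identity~\cite{cb} states that
\[
1=S^jX+U^nY,\qquad
X=\sum_{l<n}\binom{j-1+l}lU^l,\quad Y=\sum_{l<j}\binom{n-1+l}lS^l .
\]
(As an identity of polynomials in $S$, it says that a coin with bias $S$ reaches
either $j$ heads first or $n$ tails first.) In each of $X$ and $Y$ the binomial
coefficients sum to at most $\binom{j+n}n\le(2ej/n)^n$. By symmetry,
\[
\int\psi f=\int(S^j\psi)(Xf)+\int(Y\psi)(U^nf).
\]

Since $n\tau\le r$, the function $Xf$ is supported in $I$. The first integral is
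therefore at most $(2ej/n)^n\,Ce^{-cj}$ in size, and $e^{-cj}\le(2n/(cj))^{2n}$.

Since $e^{\pm\mathrm i\omega\tau}=-1$, we have
$U^nf=(S^n\chi)e^{\mathrm i\omega p}$. Hence
\[
\|U^nf\|_1\le(\tau/2)^{2n}\|\chi^{(2n)}\|_1\le2r\,(4n/j)^{2n},
\]
while $\|Y\psi\|_\infty\le(2ej/n)^n\|\psi\|_\infty$.

Both integrals are thus at most $(Cn/j)^n$. As $j\ge r|\omega|/(2\pi)$,
\[
|\widehat{\chi\psi}(\omega)|\le(Cn/|\omega|)^n\qquad\text{for }|\omega|\ge\pi n/r .
\]
At lower frequencies the transform is at most $2r\|\psi\|_\infty$. So
$\int|\omega|^{n-2}|\widehat{\chi\psi}(\omega)|\,d\omega\le(Cn)^n$. By Fourier
inversion, within $r/2$ of $p_0$ the function $\psi$ agrees almost everywhere with
a continuous function whose derivative of order $n-2$ is at most $C^n(n-2)!$ in
size. This function is the same for all $n$, so it is analytic.
\end{proof}

\section{PROOF OF THE UPPER BOUND}\label{app:sketch}

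\begin{proof}[Proof of Theorem~\ref{sketch}]
Given the $Z_i$, the counters depend only on the total weight of each example.
The slots are independent draws from the weighted data. So Algorithm~\ref{alg} is
fully invariant. Its error is at most $2\sup_{\|w\|\le B}|\hat F(w)-F(w)|$. We
bound this first without clipping, using the symmetrization, contraction and
Sudakov--Fernique inequalities~\cite{lt}.

On the unit ball $\|x^{\otimes i}-x'^{\otimes i}\|\le i\|x-x'\|$. So $\Phi$ is
$\sqrt A$-Lipschitz, and $\Phi(0)=0$. The same holds for $\Psi$ as a function of
$w/B$. By Sudakov--Fernique, a standard Gaussian $Z$ satisfies
\begin{equation}\label{eq:width}
\E\sup_x|\ip Z{\Phi(x)}|\le G,\qquad \E\sup_w|\ip Z{\Psi(w)}|\le G,\qquad G=2\sqrt{Ad}.
\end{equation}

\emph{First stage.} This is the standard $M^*$ argument~\cite{vershynin}.
Symmetrization and contraction give
\[
\E\sup_{\nu\in\mathcal K-\mathcal K}\Big(\sqrt{2/\pi}\,\|\nu\|-\frac1m\sum_{i\le m}|\ip{Z_i}\nu|\Big)
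\le\frac2{\sqrt m}\,\E\sup_{\nu\in\mathcal K-\mathcal K}\ip Z\nu\le\frac{4G}{\sqrt m}.
\]
The point $\mu$ satisfies the constraints that define $\mu_1$. So
$\nu=\mu-\mu_1$ has $|\ip{Z_i}\nu|\le2\eta$ for $i\le m$, and
$\E\|\nu\|\le6G/\sqrt m+3\eta$.

\emph{Second stage.} Condition on $Z_1,\dots,Z_m$, which fixes $\nu=\|\nu\|e$ with
$e$ a unit vector. For $i>m$ write $Z_i=\zeta_ie+Z_i^\perp$ with $Z_i^\perp\perp e$.
Apart from rounding,
\[
\mu_2-\mu=\|\nu\|\Big(\frac1m\sum_{i>m}\zeta_i^2-1\Big)e+\frac{\|\nu\|}m\sum_{i>m}\zeta_iZ_i^\perp .
\]
The bracket has expected size at most $\sqrt{2/m}$, and
$|\ip e{\Psi(w)}|\le\sqrt A\le G/2$. Given the $\zeta_i$, the last sum is
distributed as $\|\zeta\|Z^\perp$. By Jensen's inequality, \eqref{eq:width} also holds
for $Z^\perp$. Hence the two terms contribute at most $2G\|\nu\|/\sqrt m$ to
$\E\sup_w|\ip{\mu_2-\mu}{\Psi(w)}|$. Rounding contributes at most $\eta G$. In all,
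\[
\E\sup_w|\ip{\mu_2-\mu}{\Psi(w)}|\le\frac{48Ad}m+7\eta G .
\]

\emph{The sampled part.} By symmetrization and contraction, the average of
$Q(w^\top x)$ over unrounded slots differs from its mean by at most
$4L_0B/\sqrt s$ in expected supremum. Rounding each $x$ to an $\eta$-net of the
unit ball adds at most $\eta L_0B$. Note that $L_0B$ may be taken to be at most
$LB+A$.

\emph{Parameters.} By \eqref{eq:width} and Markov's inequality, clipping changes the
run with probability at most $2mG/\Lambda$, and the error never exceeds $2LB$. So the
expected error is at most $\eps$ for some $m\le C(1+Ad/\eps)$ and
$s\le C(1+L_0^2B^2/\eps^2)$, with $\Lambda$ and $1/\eta$ polynomial in $d$, $1+A$ and
$1/\eps$. Each counter takes $O(\log(2N\Lambda/\eta))$ bits and each slot
$O(d\log(2/\eta))$ bits.
\end{proof}

\section{PROOF FOR REGULARIZED HINGE LOSS}\label{app:svm}

\begin{proof}[Proof of Theorem~\ref{svm}]
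For the upper bound, minimize the regularized objective on $s$ slots. By stability
\cite[\S13.3]{ssbd} the expected error is at most $4/(\lambda s)$. All minimizers
have norm at most $\sqrt{2/\lambda}$, so $O(d\log(1/\eps))$ bits per slot suffice.

For the lower bound, use the gates of section~\ref{cube} with $B=8$, $\sigma=1/4$,
$\tau=1/(2j)$ and $p=1+\tau/4$. Here $B$ only fixes the gates. Then $\|a_g\|\le6$
and $\|\gamma_g\|\le3/4$, and $|\kappa|=\Theta(4^{-j}j^{-1/2})$ as in
section~\ref{hinge}. The light examples are $(b_z,\delta v_z)$ with $\delta=j^{-2}$.
The heavy example is $((\gamma_g+10\lambda a_g)/9,\,0)$, with weight $9k$. Its norm
is below $1$, and so is its inner product with $(a_g,0)$.

Let $q=\lceil K/64\rceil$, so that $\Pr(\mathcal E)\ge c/\sqrt j$, and let
$\omega=\delta|\kappa|/(10\lambda)$. Take the largest $j$ with
$16^{-j}j^{-11/2}\ge C_1\lambda\eps$, where $C_1$ is a large constant. Then
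$j=\Theta(\log(1/\eps))$ and
\[
128\,\eps/\Pr(\mathcal E)\le\lambda\omega^2\le C\sqrt j\,\eps .
\]
Since $\eps\le\lambda$, we have $\omega\le Cj^{1/4}$.

Let $V$ be good and put $u_g=-\sign(\kappa)\,\omega v_g$. Moving from $(a_g,0)$ to
$(a_g,u_g)$ shifts each prediction by at most $4\delta\omega\le Cj^{-7/4}$. For
small $\eps$ this is below $\tau/4$, so no prediction reaches the kink. The gradient
of the regularized objective at $(a_g,u_g)$ is therefore
\[
\tfrac1{10}\big(\gamma_g-(\gamma_g+10\lambda a_g),\ \delta\kappa v_g\big)+\lambda(a_g,u_g)=0 .
\]
By strong convexity $\err\ge\frac\lambda2\|\hat u-u_g\|^2$. Hence
$\E[\|\hat u-u_g\|\mid\mathcal E]\le\omega/8$.

Let $y_g$ be the projection of $-\sign(\kappa)\hat u/(2\omega)$ on the unit ball.
Since $\|v_g\|\le2$, we get $\|y_g-v_g/2\|\le\|\hat u-u_g\|/(2\omega)$, and so
$v_g^\top y_g\ge\|v_g\|^2/2-\|\hat u-u_g\|/\omega$. Now \eqref{eq:moments} and
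Lemma~\ref{recall} give
\[
\frac38-\frac18\le\frac18+\sqrt{\frac{2(M+1)}{KD}} .
\]
Thus $M+1\ge KD/128\ge c\,d/(\lambda\eps j^6)$. The assumptions on $d$ and $N$
ensure $D\ge\max(d/2,2\ln(48k))$ and $10k\le N$.
\end{proof}

\section{LOGISTIC LOSS AT LARGE RADIUS}\label{app:logistic}

\begin{proof}[Proof of Theorem~\ref{logistic}]
Here $\psi(p)=-1/(1+e^p)$, which is analytic and bounded by $1$ for
$|\mathrm{Im}\,p|\le\pi/2$. So \eqref{eq:bern} holds with
$\varrho\ge1+\pi/(2B)$, and then $\log_3\varrho\ge1/B$.

For the lower bound, use the hypercube with $\sigma=1/4$, $\tau=B/(16j)$ and
$\beta=1$. Let $f=S_\tau^j\psi$. This function is odd and $|f''|\le1$. The derivative
$\psi'$ is the logistic density, whose Fourier transform is
$\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. Hence
\[
f'(0)=\frac1{2\pi}\int\sin^{2j}(\tau\omega/2)\,\frac{\pi\omega}{\sinh\pi\omega}\,d\omega
\ \ge\ \frac3{8\pi\tau\sqrt j}\,e^{-\pi^2/\tau}\ \ge\ \frac1B\,e^{-16\pi^2j/B}.
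\]
In the first inequality we kept only $\tau\omega\in[\pi-j^{-1/2},\pi]$, where the
sine factor is at least $3/4$.

Take the base point $p=f'(0)\le1/4$. Then $f(p)\ge p^2/2$, so \eqref{eq:kappa} gives
$|\kappa|\ge c\,k^{-1/2-114/B}$. For $D\ge k$, \eqref{eq:moments} gives
$\rho\le C\sqrt j/k$, which is below $|\kappa|/4$ for large $j$. So \eqref{eq:cond}
holds when $\eps\le c\,k^{-1/2-114/B}/\sqrt j$. For the largest such $j$, we have
$k=o(\eps^{-2})$, so the conditions on $D$ and $N$ hold. Also
$K\ge\eps^{-2+456/B}/\log^C(1/\eps)$. Theorem~\ref{frame} gives the claim for small
$\eps$.
\end{proof}

\end{document}
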